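\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}

\title{On the Equivalence of Constrained and Penalized\\ Optimal Reinsurance: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized de Finetti problem, an insurer with several dependent risks looks for the cheapest reinsurance that keeps a convex functional of its retained loss below a cap. Shyamalkumar and Wang establish the existence of solutions, and the equivalence with a penalized problem, through weak compactness of laws and strong duality. We give a short proof that uses neither. Existence follows from the parallelogram identity, and the multiplier is given by a formula that is checked by mixing two contracts. The proof works on every probability space and needs lower semi-continuity only in the $L^1$ norm. One part of the original statement fails for certain functionals taking the value $+\infty$, and we determine exactly when it holds. For the variance, we also obtain the closed form of the optimal contract, and its uniqueness, by expanding a square.
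\end{abstract}

\section{Introduction}

Reinsurance lowers an insurer's risk at the price of a safety loading. The insurer can express this trade-off by capping the risk and minimizing the price, or by minimizing the price plus a multiple of the risk. The first version is closer to practice, and the second is easier to solve. It is therefore useful to know that they select the same contracts.

The problem originates with \citet{deFinetti}, who treated independent risks, quota shares, and a cap on the variance. In their Example 6.1, \citet{AAG} allow dependent risks and arbitrary, possibly randomized, contracts. Working with joint laws, they find the optimum in closed form when the risks have a density. \citet{SW} recast the problem in terms of random vectors and replace the variance by a general convex functional. Their main result, Theorem 1, asserts that both versions have solutions and relates the two solution sets. Their Theorem 2 recovers the closed form for the variance without assuming a density.

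The proof of Theorem 1 in \citet{SW}, the only one we know of, has two stages. The existence stage uses the theorem of Prokhorov, the portmanteau and continuous mapping theorems, and convergence of moments under uniform integrability. The equivalence stage uses a strong duality lemma, proved with a separating hyperplane. The first stage could instead be based on the theorems of Dunford--Pettis and Mazur, on that of \citet{Komlos}, or on convex compactness as in \citet{Zitkovic}, but each of these leaves the work to a compactness theorem.

Our main contribution is a proof from first principles, whose deepest ingredient is the completeness of $L^1$. Among contracts that are nearly optimal, we pick ones of nearly least weighted norm, and one line shows that they converge. We then write down the multiplier and verify it directly. Part ii of the theorem needs a proviso when the risk functional takes the value $+\infty$, as Example \ref{ex} shows. The proviso is automatic for real-valued functionals, which are the ones covered by the duality lemma of \citet{SW}, and also for the variance of risks that are merely integrable. The Appendix settles all remaining cases, so every valid instance of the original statement is covered. Our second contribution, in Section \ref{sec:var}, replaces the recursive variational analysis for the variance with a single identity.

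The devices we use are classical. The least-norm argument is the standard proof that nested, non-empty, closed, bounded, convex sets in a Hilbert space have a common point. \citet[Section 2.1]{BSV} carry it over to $L^1$ by truncation and diagonalization; here a weight does that job, because all contracts are dominated by the total loss. Our multiplier is, up to sign, a one-sided slope of the value function, see \citet[Sections 28--29]{Rockafellar}. Its verification resembles the one-dimensional step of the Hahn--Banach theorem; see also \citet{BMR}, who obtain Slater's theorem by elimination of variables. Finally, comparing a candidate directly with an arbitrary contract is a traditional way to prove the optimality of stop-loss reinsurance, see \citet{Kahn}.

\medskip
\noindent\textbf{Notations:} The risks $\X=(X_1,\dots,X_n)$ are non-negative integrable random variables on an arbitrary probability space, $S:=\sum_i X_i$, and the safety loadings $\beta_1,\dots,\beta_n$ are positive. Relations between random variables hold almost surely, and $|\cdot|$ is the Euclidean norm. The cap $c$ is a real number. We set $0\cdot(\pm\infty)=0$, $\inf\emptyset=+\infty$, and $x/0=+\infty$ for $x>0$. An extended-valued function is convex if the usual inequality holds between any two points at which it is less than $+\infty$. As in \citet{SW}, \emph{weak} convergence means convergence in distribution.

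\section{Optimal Reinsurance Problem - Equivalence of the Two Versions}

The set of contracts, and the loss retained under a contract $\R$, are
\[
\calR:=\{\R: 0\le R_i\le X_i,\ i=1,\dots,n\},\qquad Z_{\R}:=S-\sum_{i=1}^n R_i .
\]
The set $\calR$ is convex and closed in $L^1$. The retained losses form the set $\calE=\{Z:0\le Z\le S\}$, since any such $Z$ is obtained from $R_i=X_i(1-Z/S)$ on $\{S>0\}$. Given a risk functional $\rho:\calE\to\Real\cup\{\pm\infty\}$, the cost and the risk of a contract are
\[
f(\R):=\sum_{i=1}^n\beta_i\,\E(R_i),\qquad g(\R):=\rho(Z_{\R}).
\]
The constrained and the penalized problems have the solution sets
\begin{align}
C(c)&:=\arg\min\{f(\R):\R\in\calR,\ g(\R)\le c\},\tag{Reins-C}\label{C}\\
P(\lambda)&:=\arg\min\{f(\R)+\lambda g(\R):\R\in\calR\}.\tag{Reins-P}\label{P}
\end{align}
Convergence in $L^1$ implies convergence in distribution. Hence the weakly lower semi-continuous functionals of \citet{SW} are lower semi-continuous in $L^1$, and we assume only the latter.

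\begin{theorem}\label{main}
Let $\rho:\calE\to\Real\cup\{\pm\infty\}$ be convex and lower semi-continuous in $L^1$.
\begin{enumerate}[label=\roman*.]
\item The sets $C(c)$, for $c\ge\rho(0)$, and $P(\lambda)$, for $\lambda\ge0$, are non-empty.
\item Let $\rho(0)<c<\rho(S)$, and let $p$ be the optimal value of \eqref{C}. Then $C(c)\subseteq P(\lambda^*)$ for some $\lambda^*>0$, provided that
\begin{equation}\tag{F}\label{F}
\text{some contract $\bV$ has $g(\bV)<+\infty$ and $f(\bV)<p$.}
\end{equation}
This proviso always holds if $\rho(S)<+\infty$.
\item For $\lambda>0$, the set $P(\lambda)\cap\{\R:g(\R)=c\}$ is either empty or equal to $C(c)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of i.:}
For \eqref{P}, let $h:=f+\lambda g$. For \eqref{C}, let $h:=f$ on the set $\{g\le c\}$, which contains $\X$, and $h:=+\infty$ elsewhere. We must show that $h$ attains its infimum on $\calR$, and may assume $h\not\equiv+\infty$. Take real numbers $a_k$ strictly decreasing to $\inf h$. The sets $K_k:=\{\R\in\calR:h(\R)\le a_k\}$ are non-empty and decreasing. They are convex and closed in $L^1$, because $f$ and $\R\mapsto Z_{\R}$ are affine and continuous.

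Consider the quadratic form
\[
Q(\bW):=\E\left(\frac{|\bW|^2}{1+S}\right).
\]
Every contract has $|\R|\le S$, and so $Q(\R)\le\E(S)$. Thus $q_k:=\inf_{K_k}Q$ increases to a finite limit $q$. Choose $\R^k\in K_k$ with $Q(\R^k)\le q+1/k$. For $l\ge k$, the midpoint of $\R^k$ and $\R^l$ lies in $K_k$, and the parallelogram identity gives
\[
Q(\R^k-\R^l)=2Q(\R^k)+2Q(\R^l)-4Q\left(\frac{\R^k+\R^l}{2}\right)\le4\left(q+\frac1k-q_k\right)\longrightarrow0 .
\]
By Cauchy--Schwarz, $(\E|\bW|)^2\le\E(1+S)\,Q(\bW)$, so $(\R^k)$ is Cauchy in $L^1$. Its limit lies in every $K_k$, and therefore minimizes $h$.

\medskip
\noindent\textbf{Proof of ii.:}
By i, the value $p$ is attained, and $\mathbf 0$ is infeasible, so $p>0$. If $\rho(S)<+\infty$, then $\bV=\mathbf 0$ satisfies \eqref{F}.

Suppose first that $\rho$ does not take the value $-\infty$, and define
\begin{equation}\label{mult}
\lambda^*:=\inf\left\{\frac{f(\bU)-p}{c-g(\bU)}:\ \bU\in\calR,\ g(\bU)<c\right\}.
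\end{equation}
The ratios are non-negative and $\bU=\X$ is allowed, so $0\le\lambda^*<\infty$. We claim that every contract $\bV$ with $g(\bV)<+\infty$ satisfies
\begin{equation}\label{line}
p-f(\bV)\le\lambda^*\bigl(g(\bV)-c\bigr).
\end{equation}
If $g(\bV)<c$, this is immediate from \eqref{mult}. Otherwise let $v:=g(\bV)-c\ge0$, and take any $\bU$ with $u:=c-g(\bU)>0$. By convexity, the contract $(v\bU+u\bV)/(u+v)$ has risk at most $c$, so it costs at least $p$. This says that
\[
p-f(\bV)\le\frac{f(\bU)-p}{u}\,v,
\]
and the infimum over $\bU$ gives \eqref{line}.

Applying \eqref{line} to the contract in \eqref{F} shows that $\lambda^*>0$, so \eqref{line} also holds when $g(\bV)=+\infty$. Hence, for $\R\in C(c)$ and all $\bV\in\calR$,
\begin{equation}\label{chain}
f(\R)+\lambda^*g(\R)\le p+\lambda^*c\le f(\bV)+\lambda^*g(\bV),
\end{equation}
that is, $\R\in P(\lambda^*)$.

Suppose now that $g(\bW)=-\infty$ for some contract $\bW$, and let $\R\in C(c)$. Convexity gives $g((1-t)\R+t\bW)=-\infty$ for $0<t<1$, and lower semi-continuity then gives $g(\R)=-\infty$. So $\R\in P(\lambda)$ for every $\lambda>0$, with or without \eqref{F}.

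\medskip
\noindent\textbf{Proof of iii.:}
Let $\R^0\in P(\lambda)$ have $g(\R^0)=c$. Every contract $\R$ with $g(\R)\le c$ satisfies
\[
f(\R)\ge f(\R)+\lambda\bigl(g(\R)-c\bigr)\ge f(\R^0).
\]
Thus $\R^0\in C(c)$. Conversely, if $\R\in C(c)$, then both inequalities are equalities. The first gives $g(\R)=c$, and the second gives $\R\in P(\lambda)$. \qed

\begin{Remark}\label{rem:F}
Condition \eqref{F} also holds whenever $S$ is the $L^1$ limit of some $Z_k\in\calE$ with $\rho(Z_k)<+\infty$. Indeed, a contract retaining $Z_k$ costs at most $(\max_i\beta_i)\,\E(S-Z_k)$, which is eventually below $p$. Taking $Z_k=S\wedge k$ covers every functional that is finite on bounded losses. Note also that $\bV=\R$ in \eqref{chain} gives $g(\R)=c$. So, under \eqref{F} and with $\rho>-\infty$, we have $C(c)=P(\lambda^*)\cap\{g=c\}$.
\end{Remark}

Part ii is stated in \citet{SW} for extended-valued $\rho$ with no proviso. In that generality it is false.

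\begin{Example}\label{ex}
Let $n=1$, $X_1=2$, $\beta_1=1$, and
\[
\rho(Z):=\begin{cases}1-\sqrt{1-\E(Z)},&\E(Z)\le1;\\ +\infty,&\E(Z)>1.\end{cases}
\]
This is a convex, lower semi-continuous function of the mean, and the mean is weakly continuous on $\calE=\{0\le Z\le2\}$. So $\rho$ is convex and weakly lower semi-continuous. For $c=1$ we have $\rho(0)=0<c<\rho(S)$ and $C(1)=\{R\in\calR:\E(R)=1\}$. Each of these contracts has penalized value $1+\lambda$. For $0<t<\lambda\wedge1$, the constant contract $1+t^2$ has the smaller value $1+t^2+\lambda(1-t)$. Hence $C(1)\cap P(\lambda)=\emptyset$ for every $\lambda>0$.
\end{Example}

When \eqref{F} fails, Lemma \ref{rest} of the Appendix identifies exactly the $\lambda>0$, if there are any, for which $C(c)\subseteq P(\lambda)$.

\section{Variance as the Risk Measure}\label{sec:var}

We now take $\rho=\Var$, with values in $[0,+\infty]$, and $0<\beta_1<\dots<\beta_n$. Write $S_k:=\sum_{i=k}^nX_i$ and $S_{n+1}:=0$. For fixed $\lambda\ge0$ and each real $\eta$, define a contract $\R^\eta$ by
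\begin{equation}\label{layer}
R^\eta_k:=\left(S_k-\frac{\beta_k}{2\lambda}-\eta\right)_+\wedge X_k,\qquad k=1,\dots,n.
\end{equation}
This form is due to \citet{AAG}. \citet{SW} first prove that an optimizer exists and is unique, then derive its form one coordinate at a time, and finally compute $\eta$ from a fixed point equation. Starting from that equation instead gives existence, uniqueness and the form together, without Theorem \ref{main}.

\begin{theorem}\label{var}
For every $\lambda\ge0$, the equation $\eta=\E(Z_{\R^\eta})$ has exactly one solution $\sigma$, and $P(\lambda)=\{\R^\sigma\}$.
\end{theorem}

\begin{proof}
For $\lambda=0$ we have $\R^\eta=\mathbf 0$ and $P(0)=\{\mathbf 0\}$, so let $\lambda>0$. The map $\eta\mapsto\E(Z_{\R^\eta})$ is Lipschitz with values in $[0,\E(S)]$, and so has a fixed point. Let $\sigma\ge0$ be any fixed point, and put
\[
\R^*:=\R^\sigma,\qquad Z^*:=Z_{\R^*},\qquad d_k:=\sigma+\frac{\beta_k}{2\lambda}.
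\]
Stack the risks in $[0,S]$, with $X_j$ occupying the block $[S_{j+1},S_j]$. By \eqref{layer}, $X_j-R_j^*$ is the length of the part of this block below $d_j$. Therefore $Z^*$ is the length of
\[
A:=\bigcup_{j=1}^n\bigl([S_{j+1},S_j]\cap[0,d_j]\bigr),
\]
and in particular $Z^*\le d_n$.

If $R_k^*>0$, then $d_k<S_k$. The blocks $j\ge k$ then cover $[0,d_k]$ and have $d_j\ge d_k$, so $A\supseteq[0,d_k]$ and $Z^*\ge d_k$. If $R_k^*<X_k$, then $S_{k+1}<d_k$. The blocks $j>k$ then lie below $d_k$, and the others have $d_j\le d_k$, so $A\subseteq[0,d_k]$ and $Z^*\le d_k$. It follows that every contract $\R$ satisfies
\begin{equation}\label{sign}
(Z^*-d_k)(R_k^*-R_k)\ge0,\qquad k=1,\dots,n.
\end{equation}

Let $D:=Z_{\R}-Z^*=\sum_k(R_k^*-R_k)$. Since $Z^*$ is bounded and has mean $\sigma$,
\[
\Var(Z_{\R})=\Var(Z^*)+\Var(D)+2\,\E\bigl((Z^*-\sigma)D\bigr),
\]
where both sides may be $+\infty$. With $h:=f+\lambda g$ and $\beta_k=2\lambda(d_k-\sigma)$, this becomes
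\begin{equation}\label{square}
h(\R)-h(\R^*)=\lambda\Var(D)+2\lambda\sum_{k=1}^n\E\bigl((Z^*-d_k)(R_k^*-R_k)\bigr).
\end{equation}
By \eqref{sign}, every term on the right is non-negative, so $\R^*\in P(\lambda)$.

If $\R$ is also optimal, then $D$ is constant, and $R_k=R_k^*$ on $\{Z^*\ne d_k\}$ for each $k$. On the event $\{Z^*\le\sigma\}$, which has positive probability, all coordinates therefore agree, so $D=0$. As the $d_k$ are distinct, $\R$ and $\R^*$ differ in at most one coordinate at almost every outcome, and $D=0$ forces $\R=\R^*$. Finally, every fixed point equals the mean retained loss of this unique optimizer, so there is only one.
\end{proof}

\begin{corollary}
For every $c>0$, there is a $\lambda\ge0$ with $C(c)=P(\lambda)$.
\end{corollary}

\begin{proof}
If $c\ge\Var(S)$, take $\lambda=0$. Otherwise, note that the variance is convex and finite on bounded losses. It is lower semi-continuous in $L^1$, by Fatou's lemma along almost surely convergent subsequences. Theorem \ref{main} and Remark \ref{rem:F} give $\emptyset\ne C(c)\subseteq P(\lambda^*)$, and $P(\lambda^*)$ is a singleton.
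\end{proof}

\section{Conclusion}

The equivalence of \eqref{C} and \eqref{P} rests on the parallelogram identity and on mixing two contracts, and the solution for the variance rests on \eqref{square}. These arguments also give somewhat more than the original ones. The multiplier is explicit, and $\sigma$ is the unique fixed point with no condition on the support of the risks. Moreover, $\rho$ need not be law invariant, a property that weak lower semi-continuity forces. Theorem \ref{main} applies without proviso to the conditional value at risk, which is finite, convex and continuous on $L^1$. The explicit solution of that case in \citet{SW} is already elementary, and we have not revisited it.

Avoiding laws has one further benefit. The existence proof in \citet{SW} takes the set of laws of $(\R,\X)$, $\R\in\calR$, to be weakly closed. This is so for the set of all randomized treaties used by \citet{AAG}, but it can fail on a fixed probability space, even an atomless one. On $[0,1)$ with Lebesgue measure, let $n=1$, $X(\omega)=\omega$, and let $B_k$ be the $k$-th binary digit of $\omega$. The digit $B_k$ is independent of the earlier digits, which determine $X$ to within $2^{1-k}$. Hence $(B_kX,X)$ converges in distribution to $(BX,X)$, where $B$ is a fair Bernoulli variable independent of $X$. No contract has this joint law with $X$, because every random variable on this space is a function of $X$. The limit in our proof is taken in $L^1$, so it is always a contract on the given space.

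\begin{thebibliography}{9}

\bibitem[Acciaio et~al.(2025)]{AAG}
B.~Acciaio, H.~Albrecher, and B.~Garc\'ia Flores.
Optimal reinsurance from an optimal transport perspective. 2025. Preprint version: arXiv:2312.06811.

\bibitem[Basu et~al.(2015)]{BMR}
A.~Basu, K.~Martin, and C.~Ryan.
Projection: a unified approach to semi-infinite linear programs and duality in convex programming.
\emph{Mathematics of Operations Research}, 40, 2015. arXiv:1304.3030.

\bibitem[Beiglb\"ock et~al.(2012)]{BSV}
M.~Beiglb\"ock, W.~Schachermayer, and B.~Veliyev.
A short proof of the Doob--Meyer theorem.
\emph{Stochastic Processes and their Applications}, 122, 2012. arXiv:1012.5292.

\bibitem[de~Finetti(1940)]{deFinetti}
B.~de~Finetti.
Il problema dei ``pieni''.
\emph{Giornale dell'Istituto Italiano degli Attuari}, 11, 1940.

\bibitem[Kahn(1961)]{Kahn}
P.~M. Kahn.
Some remarks on a recent paper by Borch.
\emph{ASTIN Bulletin}, 1, 1961.

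\bibitem[Koml\'os(1967)]{Komlos}
J.~Koml\'os.
A generalization of a problem of Steinhaus.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 18:217--229, 1967.

\bibitem[Rockafellar(1970)]{Rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Shyamalkumar and Wang(2026)]{SW}
N.~D. Shyamalkumar and T.~Wang.
On a class of optimal reinsurance problems. arXiv:2603.00813, 2026.

\bibitem[\v{Z}itkovi\'c(2010)]{Zitkovic}
G.~\v{Z}itkovi\'c.
Convex compactness and its applications.
\emph{Mathematics and Financial Economics}, 3, 2010. arXiv:0709.2730.

\end{thebibliography}

\section{Appendix}

The following lemma is not used above. It decides the only case of part ii that the proof of Theorem \ref{main} leaves out.

\begin{lemma}\label{rest}
Let $\rho$, $c$ and $p$ be as in part ii of Theorem \ref{main}. Suppose that $\rho>-\infty$ and that \eqref{F} fails, and let $\gamma:=\sup\{g(\R):\R\in C(c)\}\le c$. For $\lambda>0$, we have $C(c)\subseteq P(\lambda)$ if and only if
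\[
\lambda\le\inf\left\{\frac{f(\bU)-p}{\gamma-g(\bU)}:\ \bU\in\calR,\ g(\bU)<\gamma\right\}.
\]
\end{lemma}

\begin{proof}
Since $f=p$ on $C(c)$, the inclusion says that $f(\bU)+\lambda g(\bU)\ge p+\lambda\gamma$ for every contract $\bU$. This is trivial if $g(\bU)=+\infty$. It also holds if $\gamma\le g(\bU)<+\infty$, because the failure of \eqref{F} gives $f(\bU)\ge p$. For the contracts with $g(\bU)<\gamma$, it is the stated bound on $\lambda$.
\end{proof}

\end{document}
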